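# A 1.993-approximation for the minimum tree meeting a fixed number of vertex quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

*Garg calls vertex potentials feasible if no rooted tree costs less than the potential it spans, but his $k$-tree algorithm uses only the potentials supplied by a linear program. We ask what the others are worth. Suppose a tree must span prescribed numbers of vertices from a fixed number of groups. We show that the optimum is at most $1+\ln 2+\epsilon$ times the best potential bound, plus a constant multiple of the radius. For the linear program no factor below 2 is possible. An approximate test of feasibility makes the proof algorithmic. Using a recent algorithm of Gholami et al. as the test, we obtain a randomized 1.993-approximation for every fixed number of groups.*

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, non-negative edge costs $c$ and a root $r$. We are given groups $V_1,\dots,V_g\subseteq V-r$, which may overlap, and integer quotas $0\le k_i\le |V_i|$. We seek a cheapest tree that contains $r$ and at least $k_i$ vertices of each $V_i$, and we denote its cost by OPT.

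With a single group this is the minimum $k$-tree problem. Its approximation ratio fell from 3 [7] to $2+\epsilon$ [1] to 2 [8] and recently to 1.94281 [9], where a refinement to 1.93135 is also sketched. With many groups it is the covering Steiner problem, which has polylogarithmic guarantees [12, 14]. We know of no earlier ratio below 2 for two groups with arbitrary quotas.

Our starting point is a definition in Garg's paper [7]. An assignment $\pi\ge0$ of potentials to vertices is *feasible* if $\pi(T)\le c(T)$ for every tree $T$ containing $r$. The sum of the $k$ lowest potentials then bounds the cost of a $k$-tree from below. Write POT for the best bound of this kind; Section 2 extends it to several groups.

Garg observes that feasibility is hard to decide, and the potentials he constructs are all dual solutions of a cut relaxation. If LP is the value of that relaxation and $R$ is the largest distance from the root, his analysis gives $\mathrm{OPT}\le 2\,\mathrm{LP}+R$ for one group. The factor 2 is needed whatever multiple of $R$ is added. Is it also needed for POT? It is not.

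**Theorem 1.1** *For every instance with $g$ groups and every $0<\epsilon\le1$,*
$$\mathrm{OPT}\le(1+\ln2+\epsilon)\,\mathrm{POT}+O\big((g/\epsilon)^5\big)\,R .$$

To exploit the stronger bound it is enough to decide feasibility approximately. An *$\alpha$-test* is a deterministic polynomial-time algorithm which, given a rooted graph and $\pi\ge0$, either reports correctly that $\pi$ is feasible or returns a rooted tree $T$ with $c(T)<\alpha\,\pi(T)$.

**Theorem 1.2** *Suppose an $\alpha$-test exists for a rational $1\le\alpha<2$. Then for all fixed $g$ and $\epsilon>0$ a randomized algorithm finds, in expected polynomial time, a rooted tree that meets the quotas and costs at most $\big(\alpha(1+\ln(2/\alpha))+\epsilon\big)\mathrm{OPT}$.*

The quantity $\alpha(1+\ln(2/\alpha))$ is below 2 whenever $\alpha$ is. The prize-collecting algorithm in the preprint of Gholami et al. [9] gives an $\alpha$-test for every $\alpha>2\sqrt2-1$, and so we obtain the following.

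**Corollary 1.3** *For every fixed number of groups there is a randomized 1.993-approximation algorithm with expected polynomial running time.*

For one group the ratio of [9] is better. The corollary is new for $g\ge2$, while Theorem 1.1 does not depend on [9] and is new already for $g=1$.

We buy a random part of a fractional solution and complete it with the Goemans–Williamson algorithm [10]. The constant $1+\ln2$ arises as in Zelikovsky's Steiner tree algorithm [16], and the sampling follows [2, 4]. The idea of buying pieces of a tree to save the dual growth they meet is taken from [9]. Both [7] and [9] then vary a single price until the size of the tree jumps past $k$. With several groups there are several prices, and this search is no longer available. We replace it by a fixed-point argument, and we arrange for both the purchase and the underlying spanning tree to change little between neighbouring price vectors.

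Section 2 describes the lower bounds and Section 3 the form of the Goemans–Williamson algorithm that we need. Section 4 contains the rounding procedure, from which Section 5 derives the results above. Section 6 gives examples that limit further improvement, and Section 7 extends Theorem 1.1 to tours.

## 2. The Lower Bounds

We pass to the shortest-path metric, so the graph is complete and every edge costs at most $2R$. We may assume $R>0$. A subgraph is *rooted* if it is connected and contains $r$, and a *root edge* is an edge at $r$. For $U\subseteq V$ let $a(U)=(|U\cap V_i|)_{i\le g}$, and let $\nabla(U)$ be the set of edges with exactly one end in $U$. Put $k=(k_i)_{i\le g}$ and
$$X=\Big\{x\in[0,1]^{V-r}:\ \sum_{v\in V_i}x_v\ge k_i\ \text{ for all } i\Big\}.$$

The value LP is the minimum of $c\cdot w$ subject to
$$x\in X,\qquad w\ge0,\qquad w(\nabla(S))\ge x_v\quad(v\in S\subseteq V-r). \tag{1}$$
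The potential bound is
$$\mathrm{POT}=\max_{\pi\text{ feasible}}\ \min_{x\in X}\ \pi\cdot x .$$
If the groups are disjoint, the inner minimum adds up the $k_i$ lowest potentials of each group. Clearly $\mathrm{POT}\le\mathrm{OPT}$.

Weights $z_Q\ge0$ on a list of rooted subgraphs *cover* $x$ if $\sum_{Q\ni v}z_Q\ge x_v$ for all $v\neq r$. The cost of the cover is $\sum_Qz_Qc(Q)$. We may always assume $z_Q\le1$.

**Claim 2.1** *There is a solution $(x,w)$ of (1) with $c\cdot w=\mathrm{POT}$ such that $x$ has a cover by rooted trees of cost POT.*

Proof: By the minimax theorem, POT is the minimum over $x\in X$ of $\max_\pi\pi\cdot x$. By linear programming duality the inner maximum is the least cost of a cover of $x$ by rooted trees. Take an optimal $x$ and cover $z$, and put $w_e=\sum_{T\ni e}z_T$. A rooted tree that meets $S\subseteq V-r$ has an edge in $\nabla(S)$, so (1) holds. ■

## 3. The Basic Algorithm

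We shall combine parts of different runs of the Goemans–Williamson algorithm. For this purpose we prescribe the merges in advance. As in [9], the root component keeps growing.

A *schedule* $\sigma$ is a finite set of pairs $(e,t)$, where $e$ is an edge and $0\le t\le R$. Its *components at time $t$* are those of the graph formed by the edges scheduled at or before $t$. It is *complete* if there is just one component at time $R$. In that case $T(\sigma)$ denotes the spanning tree chosen by Kruskal's algorithm, with the pairs ordered by time and ties broken by a fixed order on edges.

Give each $v\ne r$ a *budget* $p_v\ge0$ and give the root the budget $2R$. Sums such as $p(U)$ exclude the root. Each component has a *balance*, initially the sum of its budgets, and balances are added when components merge. A component $S$ is *active* while its balance is positive. During that time its balance falls and a variable $y_S$, initially zero, rises, both at unit rate. The process stops at time $R$, so the root component is always active.

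Let $d_v(t)$ be the amount of time up to $t$ for which the component of $v$ was active. The schedule is *valid for $p$* if
$$d_u(t)+d_v(t)\ge c(uv)\qquad\text{for all }(uv,t)\in\sigma .$$

The Goemans–Williamson algorithm builds a schedule $\sigma_p$ one pair at a time. It adds an edge $uv$ between different components as soon as $d_u+d_v$ reaches $c(uv)$. Since $d_r(t)=t$, this schedule is complete, and it has $n-1$ pairs. Every prefix of it is valid for $p$, because $d_v(t)$ depends only on merges before time $t$. Its variables satisfy
$$\sum_{S:\,e\in\nabla(S)}y_S\le c(e)\qquad\text{for every edge }e. \tag{2}$$

**Lemma 3.1** *Let $\sigma\subseteq\sigma'$ and $p\le p'$. At every time, the balance of a component of $(\sigma',p')$ is at least the total balance of the components of $(\sigma,p)$ inside it. Consequently, a union of schedules, each valid for some budgets at most $p'$, is valid for $p'$.*

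Proof: The inequality holds initially and is preserved by merges. Over an interval of length $s$ without merges, a balance $b$ becomes $(b-s)^+$, and $(\sum_ib_i-s)^+\ge\sum_i(b_i-s)^+$ for non-negative $b_i$. This proves the first statement. A vertex active under $(\sigma,p)$ is therefore active under $(\sigma',p')$, so no $d_v(t)$ decreases. ■

Now suppose that a set $A\ni r$ has already been connected to the root. Let $\sigma+A$ be $\sigma$ together with the pairs $(rv,0)$ for $v\in A-r$. Its non-root components are exactly the components of $\sigma$ that avoid $A$, and they have the same balances as before. For complete $\sigma$ define
$$\mathrm{val}(\sigma,p,A)=p(V)-\sum_{S\cap A=\emptyset}y_S .$$
This is the final balance of $\sigma+A$ minus $R$. By Lemma 3.1, *val does not decrease when $\sigma$ or $p$ is enlarged*.

The next lemma is the pruning argument of [10]. It needs validity but not (2).

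**Lemma 3.2** *Let $\sigma$ be complete and valid for $p$, and let $r\in A$. There are a set $U\supseteq A$ and a forest $F\subseteq T(\sigma)$ on $U$ that joins every vertex of $U$ to $A$, such that*
$$c(F)\le2\big(p(U)-\mathrm{val}(\sigma,p,A)\big).$$

Proof: All components and variables in this proof refer to $\sigma+A$. Run Kruskal's algorithm with the star from $r$ to $A-r$ taken first. The resulting tree $T'$ consists of this star and edges of $T(\sigma)$, and every component induces a subtree of $T'$. The ends of a non-star edge $e$ of $T'$ lie in different components before its scheduled time. By validity and Lemma 3.1, $c(e)\le\sum_{S:\,e\in\nabla(S)}y_S$.

Call a set *dead* if it is an inactive component at some time. Dead sets avoid $A$. Start with $U=V$. While some dead set $S$ is left by exactly one edge of $T'[U]$, remove $S$ from $U$. The graph $T'[U]$ remains a rooted tree. Let $F$ consist of its non-star edges at the end.

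Fix a time and contract the components in $T'[U]$. This gives a tree whose inactive nodes have degree at least 2. If it has $q$ active nodes besides the root node, the degrees of all active nodes sum to at most $2q$. Integrating over time,
$$c(F)\le2\sum_{S\not\ni r,\ S\cap U\ne\emptyset}y_S .$$
The set $V-U$ is a disjoint union of dead sets, and a dead set $S$ has $p(S)=\sum_{S'\subseteq S}y_{S'}$. Hence $p(V-U)\le\sum_{S\cap U=\emptyset}y_S$. It follows that $c(F)\le2(\sum_{S\not\ni r}y_S-p(V-U))$, which is the claim. ■

From now on, sums over $S$ run over sets that avoid the root. For $x\in X$ put $x[S]=\max_{v\in S}x_v$. With the variables of $\sigma_p$, define the *deficit* of $A$ as
$$\Delta_p(A)=\sum_Sy_S\,x[S]-\sum_{S\cap A\ne\emptyset}y_S .$$

**Lemma 3.3** *If $(x,w)$ satisfies (1), then $\Delta_p(\{r\})\le c\cdot w$ and $\mathrm{val}(\sigma_p,p,A)\ge p\cdot x-\Delta_p(A)$.*

Proof: The first inequality follows from $x[S]\le w(\nabla(S))$ and (2). For $0<s\le1$ let $W_s=\{v\ne r:x_v<s\}$. Balances are non-negative, so $p(W_s)\ge\sum_{S\subseteq W_s}y_S$. Integrating over $s$ gives $p(V)-p\cdot x\ge\sum_Sy_S(1-x[S])$, which rearranges to the second inequality. ■

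## 4. Rounding a Cover

Let $\epsilon\le1/10$ be the reciprocal of an integer, and put $m=g/\epsilon$ and $\delta=m^{-5}$. The constants hidden by $O(\cdot)$ in this section are absolute.

**Proposition 4.1** *Let $0\le\beta\le1$, and let $(x,w)$ satisfy (1), with $L=c\cdot w$. Let $z$ be a cover of $x$ of cost $Z$ by a finite list of rooted multigraphs, called pieces. Suppose that the number $B$ satisfies*
$$L\le B,\qquad Z\le B,\qquad R\le\epsilon\delta B/4,\qquad c(Q)\le\delta B\ \text{ for every piece }Q .$$
*Then there are a collection of pieces of total cost at most $\beta Z+3\epsilon B$ and a set of edges of cost at most $2e^{-\beta}L+O(\epsilon)B$ which, together with $r$, form a rooted subgraph meeting the quotas. For rational data and fixed $g$ and $\epsilon$, they can be found in expected polynomial time.*

The condition on the pieces is met by a standard splitting argument (see, for example, [6]).

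**Lemma 4.2** *If $R\le\epsilon\delta B/4$, the vertices of a rooted tree $H$ can be covered by rooted trees of cost at most $\delta B$ each and at most $(1+\epsilon)c(H)$ in total. Each is a subtree of $H$ with at most one root edge added.*

Proof: Put $D=\delta B/4$. Every edge costs at most $D$. If $c(H)\le3D$, keep $H$. Otherwise take a lowest vertex whose subtree costs at least $D$. Each branch at this vertex costs less than $2D$, so some set of its branches costs between $D$ and $2D$. Detach these and repeat while the remainder costs more than $3D$. This splits $H$ into edge-disjoint subtrees with costs in $[D,3D]$. Join each to the root at cost at most $R\le\epsilon D$. ■

A *price vector* $\lambda\in[0,2B]^g$ gives vertex $v$ the budget $\sum_{i:\,v\in V_i}\lambda_i$. For these budgets $p(U)=\lambda\cdot a(U)$ and $p\cdot x\ge\lambda\cdot k$. We write $\lambda$ in place of $p$ in the notation of Section 3.

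Let $\omega=B/(mn)$, and let $\Gamma$ be the grid of price vectors whose coordinates are multiples of $\omega$. We use the standard triangulation of the cube on this grid. The vertices of each simplex form an increasing chain of $g+1$ points, in which each step raises a different coordinate by $\omega$. Note that
$$|(\lambda-\lambda')\cdot u|\le\epsilon B\qquad\text{if }\|\lambda-\lambda'\|_\infty\le\omega\text{ and }\|u\|_\infty\le n. \tag{3}$$

### 4.1. Buying pieces

The grid is too large for us to show that one random purchase suits all its points. We therefore let the purchase depend on the grid point, but make it vary slowly.

We use the following tail bound [5]. Let $f\ge0$ be a monotone submodular function with marginal values at most $b$, evaluated on a set whose elements are chosen independently. If its mean is $M>0$, then $\Pr[f\le M-s]\le\exp(-s^2/(2bM))$.

**Lemma 4.3** *To each $\mu\in\Gamma$ one can assign a collection of pieces, whose vertices together with $r$ form a set $A_\mu$, so that*

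1. *$\Delta_\mu(A_\mu)\le e^{-\beta}L+\epsilon B$;*
2. *the union of the collections assigned to the vertices of any one simplex costs at most $\beta Z+3\epsilon B$.*

Proof: We proceed in rounds $j=1,\dots,m$. In round $j$, divide $\Gamma$ into *boxes* according to the vector $\big(\lfloor(\mu_i/\omega+j)/m\rfloor\big)_{i\le g}$. A box has at most $m^g$ points. For each box draw one sample, containing each piece $Q$ independently with probability $\beta z_Q/m$, and add it to the collection of every point in the box.

Consider a point $\mu$ of the box, with current vertex set $A$. The sample meets a set $S$ with probability at least $1-e^{-\beta x[S]/m}\ge(1-e^{-\beta/m})\,x[S]$. So the expected decrease of the deficit is at least
$$(1-e^{-\beta/m})\sum_{S\cap A=\emptyset}y_S\,x[S]\ \ge\ (1-e^{-\beta/m})\,\Delta_\mu(A).$$
The decrease is a weighted coverage function of the sample, hence monotone and submodular. Since pieces are rooted, (2) shows that a piece contributes at most its cost. The marginal values are thus at most $\delta B$ and the mean is at most $B/m$.

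Accept the sample if its cost exceeds its mean $\beta Z/m$ by at most $\epsilon B/m$ and, at every point of the box, the decrease falls short of its mean by at most $\epsilon B/m$. By the Chernoff bound and the bound quoted above, each condition fails with probability at most $\exp(-\epsilon^2/(3m\delta))=\exp(-g^2m^2/3)$. There are at most $m^g+1$ conditions, so a sample is accepted with probability at least $1/2$. The conditions can be checked in polynomial time, and we redraw until they hold.

Each round now replaces a deficit $\Delta$ by at most $e^{-\beta/m}\Delta+\epsilon B/m$. The initial deficit is at most $L$ by Lemma 3.3, which gives the first property.

A step along the chain of a simplex changes the box in exactly one round. The vertices of the simplex therefore receive at most $m+g$ samples between them. These cost at most $(m+g)(\beta Z+\epsilon B)/m\le\beta Z+3\epsilon B$. ■

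### 4.2. Mixing solutions on one tree

Fix a spanning tree $T$ and a set $A\ni r$. A *completion* for $(T,A)$ is a set $F$ of edges of $T$ and root edges that joins each of its vertices to $A$. It *spans* $A$ and its own vertices, and $a(F)$ denotes the count vector of this set. A union of completions is a completion.

A cheapest completion meeting the quotas can be found in time $n^{O(g)}$ by dynamic programming on $T$, adding the children of each vertex one at a time. The table records the count vector of the part processed so far. It also records whether the top vertex of that part is omitted, is already joined to $A$, or is chosen and still has to be joined.

**Lemma 4.4** *Let $F_0,\dots,F_g$ be completions for $(T,A)$, and let $\theta_0,\dots,\theta_g$ be convex weights with $C=\sum_j\theta_jc(F_j)\le3B$. Then some completion $F$ has $a(F)\ge\sum_j\theta_ja(F_j)$ and $c(F)\le C+O(\epsilon)B$.*

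Proof: After redundant edges are discarded, each $F_j$ is a forest with exactly one vertex of $A$ in each component. Every spanned vertex outside $A$ then has a *parent edge* leading towards $A$. Call $j$ *heavy* if $\theta_j\ge1/m$ and *light* otherwise. Some index is heavy, so the heavy indices have total weight $\Theta\ge1-g/m=1-\epsilon$.

We first mix the heavy completions. The *load* of a vertex is the total cost of its parent edges in these completions. The loads sum to at most $3mB$. Repeatedly choose a lowest vertex of $T$ whose remaining subtree has load above $B/m$, and cut off that subtree. The chosen vertices form a set $Y$ of size at most $3m^2$, and every component of $T-Y$ has load at most $B/m$. Join $Y$ to the root, at cost at most $3m^2R\le\epsilon B$.

In each component $K$ of $T-Y$, we may now pick any heavy $j$ and take the parent edges that $F_j$ assigns to vertices of $K$. A path of these edges stays in $K$ until it reaches $A\cup Y$, so every such choice gives a completion.

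Relax the choices to a linear program with variables $t_{Kj}\ge0$ and equations $\sum_jt_{Kj}=1$. It minimizes cost subject to $g$ inequalities, which say that the count vector, including $Y$, is at least $\sum_{j\text{ heavy}}\theta_ja(F_j)/\Theta$. The point $t_{Kj}=\theta_j/\Theta$ is feasible. A basic optimal solution is fractional in at most $g$ components. In these we take all the heavy choices, at an extra cost of at most $gB/m=\epsilon B$. We obtain a completion $F$ with
$$a(F)\ge\frac1\Theta\sum_{j\text{ heavy}}\theta_ja(F_j),\qquad c(F)\le\frac1\Theta\sum_{j\text{ heavy}}\theta_jc(F_j)+2\epsilon B .$$

We add the light indices one at a time. Suppose $a(F)$ dominates the weighted average over a set of indices of total weight $\Theta'\ge1-\epsilon$. Let $j$ be the next index and put $t=\theta_j/(\Theta'+\theta_j)$. Applying Lemma 4.2 with $A$ contracted, split $F_j$ into completions of cost at most $\delta B$ each and at most $(1+\epsilon)c(F_j)$ in total. Call a vertex *new* if $F_j$ spans it and $F$ does not, and assign each new vertex to one part containing it.

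Taking every part to the extent $t$ collects a fraction $t$ of the new vertices of each group. A cheapest basic solution of these $g$ inequalities, with variables in $[0,1]$, has at most $g$ fractional entries. Round them up and add the chosen parts to $F$. The cost rises by at most $t(1+\epsilon)c(F_j)+g\delta B$. The count vector rises by at least $t\,(a(F_j)-a(F))$, so it now dominates the average that includes $j$.

At the end the cost is at most $\frac{1+\epsilon}{1-\epsilon}C+2\epsilon B+g^2\delta B=C+O(\epsilon)B$. ■

### 4.3. Finding a common tree

The algorithm computes $\sigma_\mu$ for every $\mu\in\Gamma$ and makes the purchases of Lemma 4.3. It then goes through all simplices. For a given simplex, let $A$ be the union of the sets $A_\mu$ of its vertices. The algorithm tries every way of choosing one prefix from each of their $g+1$ schedules such that the union $\sigma$ is complete. For each choice it finds a cheapest completion for $(T(\sigma),A)$ that meets the quotas. It returns the cheapest completion found, together with the pieces of its simplex.

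For fixed $g$ and $\epsilon$ only polynomially many pairs $(T,A)$ are examined. Lemma 4.3 bounds the cost of the pieces, so the following lemma finishes the proof of Proposition 4.1.

**Lemma 4.5** *One of the pairs examined has a completion that meets the quotas and costs at most $2e^{-\beta}L+O(\epsilon)B$.*

Proof: For $\mu\in\Gamma$ let $b_\mu(\lambda)$ be the barycentric coordinate of $\lambda$ at $\mu$. It is continuous on the cube and vanishes outside the simplices at $\mu$. Let $\sigma(\lambda)$ be the union, over all $\mu$, of the first
$$\min\{\,n-1,\ \lfloor(g+1)\,n\,b_\mu(\lambda)\rfloor\,\}$$
pairs of $\sigma_\mu$.

For each $\lambda$ choose a grid point $\mu=\mu(\lambda)$ with $b_\mu(\lambda)\ge1/(g+1)$. Let $\mu^+$ be the largest vertex of a simplex containing $\lambda$. Then $\sigma(\lambda)$ contains $\sigma_\mu$, and by Lemma 3.1 it is valid for $\mu^+$. The monotonicity of val and Lemmas 3.3 and 4.3 give
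$$\mathrm{val}(\sigma(\lambda),\mu^+,A_\mu)\ge\mathrm{val}(\sigma_\mu,\mu,A_\mu)\ge\mu\cdot k-e^{-\beta}L-\epsilon B .$$
By Lemma 3.2 and (3), there is a set $U_\lambda$, joined to $A_\mu$ by a forest $F_\lambda\subseteq T(\sigma(\lambda))$, with
$$c(F_\lambda)\le2\lambda\cdot\big(a(U_\lambda)-k\big)+2e^{-\beta}L+6\epsilon B. \tag{4}$$

Let $\Phi(\lambda)$ be the convex hull of the vectors $k-a(U)$, taken over the sets $U$ that occur as $U_{\lambda'}$ in every neighbourhood of $\lambda$. There are finitely many sets, so $\Phi(\lambda')\subseteq\Phi(\lambda)$ for all $\lambda'$ near $\lambda$. Hence the correspondence
$$(\lambda,h)\ \mapsto\ \Big(\arg\max_{\lambda'\in[0,2B]^g}\lambda'\cdot h\Big)\times\Phi(\lambda)$$
on $[0,2B]^g\times[-n,n]^g$ has a closed graph and non-empty convex values. By Kakutani's theorem [13] it has a fixed point $(\lambda^*,h)$. By Carathéodory's theorem we may write
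$$h=\sum_{j=0}^g\theta_j\big(k-a(U_{\lambda^j})\big),\qquad\text{while}\qquad\lambda^*\cdot h=2B\sum_ih_i^+ .$$
Here the $\theta_j$ are convex weights, and the points $\lambda^j$ can be taken arbitrarily close to $\lambda^*$.

Take them within $\omega$ of $\lambda^*$ in every coordinate. Averaging (4) and using (3),
$$0\le\sum_j\theta_jc(F_{\lambda^j})\le2e^{-\beta}L+8\epsilon B-4B\sum_ih_i^+. \tag{5}$$
Since $2e^{-\beta}L+8\epsilon B<3B$, every $h_i$ is less than 1.

Take them also so close that each prefix length at $\lambda^j$ equals the one at $\lambda^*$ or is smaller by one, and that $b_{\mu(\lambda^j)}(\lambda^*)>0$. At most $g+1$ prefixes are non-empty at $\lambda^*$. So $\sigma(\lambda^*)$ arises from $\sigma(\lambda^j)$ by adding at most $g+1$ pairs, and each addition exchanges at most one edge of the Kruskal tree. Thus $F_{\lambda^j}$ has at most $g+1$ edges outside $T=T(\sigma(\lambda^*))$.

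Let $A$ be the set belonging to a simplex that contains $\lambda^*$. The algorithm examines $(T,A)$, and $A$ contains every $A_{\mu(\lambda^j)}$. Delete from $F_{\lambda^j}$ its edges outside $T$, and give a root edge to each part that is cut off from $A$. This yields a completion for $(T,A)$ spanning $U_{\lambda^j}$, at an extra cost of at most $(g+1)R\le\epsilon B$.

By (5) these completions have average cost at most $2e^{-\beta}L+9\epsilon B\le3B$. Lemma 4.4 gives a single completion $F$ of the required cost with $a(F)\ge k-h$. Counts and quotas are integers and every $h_i<1$, so $F$ meets the quotas. ■

## 5. A 1.993-approximation Algorithm

We begin with the bound that needs no computation.

**Proof of Theorem 1.1:** Take $(x,w)$ and the cover from Claim 2.1, and put $B=2\,\mathrm{POT}+4R/(\epsilon\delta)$. Split each tree by Lemma 4.2 and let its pieces inherit its weight. Then $L=\mathrm{POT}$ and $Z\le(1+\epsilon)\mathrm{POT}$. Proposition 4.1 with $\beta=\ln2$ gives
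$$\mathrm{OPT}\le(1+\ln2+O(\epsilon))\,\mathrm{POT}+O(m^5)R .$$
Rescaling $\epsilon$ completes the proof. ■

Now assume an $\alpha$-test and put $f=\alpha(1+\ln(2/\alpha))$. Hidden constants may depend on $\alpha$ in the rest of this section. Fix a rational $\beta$ with $\ln(2/\alpha)\le\beta\le\ln(2/\alpha)+\epsilon$, so that $2e^{-\beta}\le\alpha$.

### 5.1. Computing a cover

We use the test as an approximate separation oracle, in the manner of [3].

**Lemma 5.1** *For fixed $g$ and $\epsilon$ one can find, in expected polynomial time, a rooted tree that meets the quotas and costs at most $(f+O(\epsilon))\,\mathrm{POT}+O(m^5)R$.*

Proof: For a number $W$ consider the following system in $\pi\ge0$, with $\pi(r)=0$:
$$\pi(T)\le\beta\,c(T)\quad\text{for all rooted trees }T, \tag{6}$$
$$\alpha\,c\cdot w+\pi\cdot x\ge W\quad\text{for all solutions }(x,w)\text{ of (1)}. \tag{7}$$
Run the ellipsoid method [11] on it. We separate (7) exactly, by optimizing over (1). For (6) we apply the test to $\pi/(\alpha\beta)$; any tree it returns violates (6).

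Suppose that at some query no violated constraint is found. Then (7) holds and $\pi/(\alpha\beta)$ is feasible. For the solution $(x,w)$ of Claim 2.1 we have $\pi\cdot x\le\alpha\beta\,\mathrm{POT}$, and so $W\le\alpha(1+\beta)\mathrm{POT}$. In this case we abandon $W$.

Otherwise the method produces polynomially many trees whose constraints are inconsistent with (7). Add the single root edges to this list. By duality, there are a solution $(x,w)$ of (1) and a cover of $x$ by the listed trees whose costs $L$ and $Z$ satisfy $\beta Z+\alpha L<W$. We find them by linear programming.

Try $W=R(1+\epsilon)^i$ for $i=0,1,\dots$ until one is not abandoned. Since $\mathrm{POT}\le nR$, this takes polynomially many trials, and it ends with
$$W\le\max\{R,\ (1+\epsilon)\alpha(1+\beta)\mathrm{POT}\}.$$
Put $B=2W/\beta+4R/(\epsilon\delta)$. Lemma 4.2 and Proposition 4.1 give a solution of cost at most $(1+\epsilon)W+O(\epsilon)B$, as required. ■

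### 5.2. Removing the radius

Following Arora and Karakostas [1], we guess a bounded number of vertices of the optimum. Here they can simply be treated as one more group.

**Proof of Theorem 1.2:** Whether $\mathrm{OPT}=0$ is easily checked, so assume it is positive. Let $T^*$ be an optimal tree and let $\eta>0$ be a small constant. By trying the longest edge of $T^*$ and powers of two, guess a number $\rho$ with $\eta\,\mathrm{OPT}\le\rho\le2\eta\,\mathrm{OPT}$.

Guess also the set $E_0$ of edges of $T^*$ longer than $\rho$, and a set $N$ of vertices of $T^*$. The set $N$ consists of $r$, the ends of $E_0$, and a maximal set of vertices of $T^*$ at pairwise distance more than $\rho$. Since $T^*$ can be toured at cost $2\,\mathrm{OPT}$, both $E_0$ and $N$ have size $O(1/\eta)$.

Keep only the vertices within distance $\rho$ of $N$. These include all of $T^*$. Call an edge *short* if it costs at most $3\rho$. Each edge of $T^*-E_0$ has its ends within $\rho$ of two points of $N$, and these points are at most $3\rho$ apart. So $E_0$ and the short edges connect $N$. They therefore connect every set of kept vertices that contains $N$.

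Form a new instance on the kept vertices. Make the edges of $E_0$ free, and add a *virtual* edge of cost $3\rho$ from $r$ to every other vertex. Add the group $N-r$ with quota $|N|-1$. This instance has radius at most $3\rho$ and optimum at most $\mathrm{OPT}-c(E_0)$. Solve it by Lemma 5.1, or trivially if its radius is zero, and expand the shortest paths.

The solution contains $N$. If it uses $q$ virtual edges, deleting them leaves at most $q+1$ components. We reconnect these with $E_0$ and at most $q$ short edges, which adds at most $c(E_0)$ to the cost. As $f\ge1$, the total is at most
$$(f+O(\epsilon))\,\mathrm{OPT}+O\big(((g+1)/\epsilon)^5\big)\rho .$$
Choose $\eta=\epsilon\,(\epsilon/(g+1))^5$, return the cheapest feasible tree over all guesses, and rescale $\epsilon$. ■

**Proof of Corollary 1.3:** Theorem 2 of [9] states the following. For fixed rational $0<\kappa<3/2-\sqrt2$ and non-negative rational prizes $p$ with $p_r=0$, a deterministic polynomial-time algorithm finds a rooted tree $H$ such that
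$$c(H)\le2\big(p(H)-p(O)+(1-\kappa)\,c(O)\big)\qquad\text{for every rooted tree }O .$$
Put $\alpha=2(1-\kappa)$. Given $\pi$, return the tree $\{r\}$ if $\pi(r)>0$. Otherwise take $p=(1-\kappa)\pi$, so that
$$c(H)-\alpha\pi(H)\le\alpha\big(c(O)-\pi(O)\big)\qquad\text{for every rooted tree }O .$$
If the left side is negative we return $H$, and if not, $\pi$ is feasible. This is an $\alpha$-test. As $\alpha$ decreases to $2\sqrt2-1$, the factor $f$ tends to $1.99242\ldots$ ■

## 6. Three examples

The first example shows that LP cannot replace POT in Theorem 1.1. Let all distances be 1 and require every vertex. Then $\mathrm{OPT}=n-1$ and $R=1$, while $w_e=1/(n-1)$ gives $\mathrm{LP}\le n/2$. The constant potential 1 on $V-r$ is feasible, so $\mathrm{POT}=\mathrm{OPT}$.

The second shows that the factor in Theorem 1.1 cannot be less than $10/9$. It is a Steiner tree game with an empty core, a phenomenon found by Megiddo [15]. Join three hubs to $r$, and join each of three terminals to a different pair of hubs, all by unit edges. Spanning the terminals needs two hubs and costs 5. The three trees formed by a hub and its neighbours cost 3 each, and with weight $1/2$ they cover the terminals. Take $q$ copies sharing the root and require all terminals. Then $\mathrm{OPT}=5q$, $\mathrm{POT}\le9q/2$ and $R=2$. We have not determined the best factor between $10/9$ and $1+\ln2$.

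The third shows that the additive term must grow at least linearly in $g$. Take a star with centre $r$ and $g$ unit edges. At the end of each edge place a group of $q$ coincident vertices with quota 1. Then $\mathrm{OPT}=g$, $\mathrm{POT}\le g/q$ and $R=1$.

## 7. On the minimum tour meeting the quotas

A *rooted tour* is a closed walk through $r$. Let $\mathrm{OPT}^\circ$ be the least cost of a rooted tour meeting the quotas. Define $\mathrm{POT}^\circ$ like POT, but over the potentials that satisfy $\pi(C)\le c(C)$ for every rooted tour $C$, each vertex of $C$ being counted once.

**Theorem 7.1** *For every metric instance with $g$ groups and every $0<\epsilon\le1$,*
$$\mathrm{OPT}^\circ\le(1+\ln2+\epsilon)\,\mathrm{POT}^\circ+O\big((g/\epsilon)^5\big)R .$$

Proof: As in Claim 2.1, some $x\in X$ has a cover by rooted tours of cost $\mathrm{POT}^\circ$. A rooted tour that meets $S\subseteq V-r$ crosses $\nabla(S)$ at least twice. So half the weighted sum of the tours satisfies (1), with $L=\mathrm{POT}^\circ/2$.

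Put $B=2\,\mathrm{POT}^\circ+4R/(\epsilon\delta)$ and $D=\delta B/4$. Cut each tour longer than $3D$ into walks with lengths in $[D,3D]$, and close each walk through the root at cost at most $2R$. The resulting pieces are rooted tours of cost at most $\delta B$, and $Z\le(1+2\epsilon)\mathrm{POT}^\circ$.

Apply Proposition 4.1 with $\beta=\ln2$. Take the chosen pieces once and the additional edges twice. This gives a connected Eulerian multigraph that contains $r$ and meets the quotas. Its cost is at most $Z\ln2+2L+O(\epsilon)B$, and rescaling $\epsilon$ completes the proof. ■
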